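# The Rich Get Richer: Avalanches in the Learning of Generalized Induction Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Induction heads appear suddenly during training. Wang, Yu, E and Wu (2024) derived such a transition for a head that compares single scalar tokens. They left open the dynamics of *generalized* induction heads, which compare whole patches through a similarity with many modes. We solve this problem for Gaussian and binary patch features, for every patch length and dimension, with the exact softmax and long contexts.

Gradient flow converges to the target, and each mode that it learns multiplies the learning speed of the remaining ones. If the target attends to a fraction $1/\Gamma^\star$ of the context, the drop in the loss lasts a fraction $(\Gamma^\star)^{-1+o(1)}$ of the plateau, at every fixed initialization scale. For small initialization we obtain the whole learning curve in closed form. A similarity with spectrum $j^{-\alpha}$ produces a smooth scaling law when $\alpha>1/2$, and a single jump when $\alpha<1/2$.

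## 1 Introduction

An **induction head** finds earlier places where the context resembled the present one and copies what came next (Elhage et al., 2021). Language models acquire it within a narrow window of training, together with much of their in-context learning ability (Olsson et al., 2022).

Wang et al. (2024) formalized **generalized induction heads**, which match patches of $n-1$ tokens under a similarity $g$. They showed that two-layer transformers can express these heads by using the proper orthogonal decomposition (POD) $g=\sum_j b_j\phi_j\psi_j$. Their dynamics theorem covers one mode, with scalar tokens, $n=2$, and a constant in place of the softmax denominator. The plateau there is the slow escape from a saddle near a small initialization.

That explanation does not obviously survive with many modes. In matrix factorization, mode $j$ escapes at a time proportional to $1/b_j$ (Saxe et al., 2014), and many such steps add up to a smooth curve. This raises our question:

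> *How does gradient flow learn a generalized induction head, and why should its many modes appear all at once?*

Our contributions are the following.

- **Global convergence and a law for abruptness (Theorem 4.1).** Gradient flow on the weight matrices of both layers converges to the target. Up to lower-order factors, the plateau is as long as the *context*, and the drop is as long as the *number of positions that the target retrieves*. Small initialization is not needed.
- **The exact learning curve (Theorem 4.3).** From small initialization, the POD modes are learned in order, at explicit times. Each learned mode speeds up all later ones by an explicit factor.
- **Scaling law or emergence (Corollary 4.4).** If the spectrum decays slowly, infinitely many modes are learned in finite time and the learning curve is a step function. We locate the threshold exactly for power-law spectra.

The attention patterns of the first layer are fixed, as in Training Stage II of Wang et al. Related work is discussed in Appendix A.

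## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{sm}$ for the softmax. A matrix inner product is the Frobenius one.

**Sequences and patch features.** The tokens $x_1,\dots,x_L\in\mathbb R^d$ are i.i.d., centered and sub-Gaussian, with $\varsigma^2=\mathbb E\|x_1\|^2>0$. The patch $X_{i:j}$ concatenates $x_i,\dots,x_j$. Fix $n\ge2$ and measurable maps $\phi,\psi:\mathbb R^{(n-1)d}\to\mathbb R^N$. Set
$$q=\phi(X_{L-n+2:L}),\qquad k_s=\psi(X_{s-n+1:s-1}),\qquad s\in I_L=\{n,\dots,L-n+1\}.$$

**Generalized induction heads.** For $A\in\mathbb R^{N\times N}$, define
$$f_A(X)=\sum_{s\in I_L}x_s\ \mathrm{sm}\big((q^\top Ak_\nu)_{\nu\in I_L}\big)_{\nu=s}.$$
This is the head $\mathsf{GIH}_n$ of Wang et al. with similarity $\phi^\top A\psi$, except that we omit the $n-2$ positions lying inside the query patch.

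## 3 Formulation and the Long-Context Loss

### 3.1 Setups

**Target function.** The target is $f_B$ with $B\neq0$. Fix $\varepsilon\in(0,1)$. We treat two cases.

- **Gaussian case.** Both $q$ and $k_s$ have law $\mathcal N(0,I_N)$, and $B$ is any matrix with $\sqrt2\,\|B\|\le1-\varepsilon$. Gaussian tokens with $\phi=\psi=\mathrm{id}$ give the in-context $n$-gram $\mathsf{IH}_n$ with $W^\star=B$.
- **Binary case.** Both $q$ and $k_s$ are uniform on $\{\pm1\}^N$, and $B$ is diagonal with entries in $[0,1/\varepsilon]$. This includes arbitrarily sharp $n$-gram matching over an alphabet of size $2^d$.

In both cases $\phi$ and $\psi$ may be nonlinear. The nonzero singular values $b_1\ge\dots\ge b_R$ of $B$ are the POD coefficients of the similarity. We omit the 4-gram component of the mixed target of Wang et al., since in their Stage II it is fitted by a separate head whose dynamics decouple.

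**Two-layer transformer with reparameterization.** At position $s$, the first layer outputs
$$\big(x_s,\ V_Q\,\phi(X_{s-n+2:s}),\ V_K\,\psi(X_{s-n+1:s-1})\big),\qquad V_Q,V_K\in\mathbb R^{N\times N}.$$
For $\mathsf{IH}_n$, the matrices $V_Q,V_K$ collect the value matrices of heads that each attend to one lag. For nonlinear features, they are the output weights of the feed-forward network.

The second layer reads its values, queries and keys from these three blocks. Its parameters are a scalar gain $v$ and $W_Q,W_K\in\mathbb R^{D\times N}$, where $D\ge2N$. Thus
$$\mathsf{TF}(X;\theta)=v\,f_A(X),\qquad A=(W_QV_Q)^\top W_KV_K,\qquad \theta=(V_Q,V_K,W_Q,W_K,v).$$

**Gradient flow on square loss.** All five parameter blocks are trained simultaneously:
$$\frac{d\theta}{dt}=-\nabla\mathcal L,\qquad \mathcal L=\frac1{2\varsigma^2}\,\mathbb E\|vf_A(X)-f_B(X)\|^2 .$$
We track the explained fraction of the target and its hitting times,
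$$y_L(t)=1-\frac{\mathbb E\|vf_A-f_B\|^2}{\mathbb E\|f_B\|^2},\qquad T(\eta)=\inf\{t:y_L(t)\ge\eta\}.$$

### 3.2 The Loss at Long Context

Let $k$ have the law of $k_s$ and be independent of $q$. Define
$$e_a(k)=\frac{e^{a^\top k}}{\mathbb E e^{a^\top k}},\qquad K(A,A')=\mathbb E\big[e_{A^\top q}(k)\,e_{A'^\top q}(k)\big],\qquad \Gamma^\star=K(B,B).$$
Let $\Omega=\{A:\sqrt2\|A\|<1\}$ in the Gaussian case and $\Omega=\mathbb R^{N\times N}$ in the binary case.

**Proposition 3.1 (long-context loss).** *As $L\to\infty$,*
$$L\,\mathcal L\ \longrightarrow\ \ell(A,v):=\tfrac12\big[v^2K(A,A)-2vK(A,B)+\Gamma^\star\big]$$
*in $C^2$ on compact subsets of $\Omega\times\mathbb R$. In the Gaussian case,*
$$K(A,A')=\det\big(I-AA'^\top-A'A^\top\big)^{-1/2}.$$
*For diagonal matrices, $K(A,A')=\prod_j\kappa(A_{jj},A'_{jj})$, where*
$$\kappa(a,b)=(1-2ab)^{-1/2}\ \ \text{(Gaussian)},\qquad \kappa(a,b)=1+\tanh a\tanh b\ \ \text{(binary)}.$$

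The proof is in Appendix B. The bound $\sqrt2\|B\|<1$ in the Gaussian case is exactly the condition $\Gamma^\star<\infty$.

**The meaning of $\Gamma^\star$.** The target gives position $s$ a weight close to $e_{B^\top q}(k_s)/L$. So $L/\Gamma^\star$ is the effective number of positions it retrieves. We write
$$\gamma_j=\kappa(b_j,b_j),\qquad \Gamma_j=\gamma_1\cdots\gamma_j,\qquad \Gamma_0=1,\qquad \beta=(1+\log\Gamma^\star)^{1/2},$$
so that $\Gamma^\star=\Gamma_R$. We also set $\lambda_j=b_j$ in the Gaussian case and $\lambda_j=\tanh b_j$ in the binary case. Then
$$\tfrac12\|\lambda\|^2\le\log\Gamma^\star\le\|\lambda\|^2/\varepsilon. \tag{1}$$

## 4 The Transition to Generalized Induction Heads

**Initialization.** Let $0<\sigma\le1$ and $v(0)=\sigma$. The initialization is *orthogonal* if $V_Q/\sigma$, $V_K/\sigma$ and $[W_Q\ W_K]/\sigma$ have orthonormal columns. More generally, it is *admissible* if:

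- the singular values of $V_Q$ and $V_K$ lie in $[\sigma,2\sigma]$;
- the singular values of $[W_Q\ W_K]$ lie in $[\sigma/2,\sigma]$;
- $\|A(0)\|_F\le1/(10\beta)$.

Neither condition requires alignment with $B$. For example, take $V_Q=V_K=\sigma I$ and i.i.d. $\mathcal N(0,\sigma^2/(2D))$ entries in $W_Q,W_K$. This is admissible with probability tending to one as $D$ grows.

### 4.1 Abrupt Emergence at Every Initialization Scale

**Theorem 4.1 (convergence, plateau and emergence).** *Consider the Gaussian case with an admissible initialization, or the binary case with an orthogonal one. There is a constant $C$, depending only on $\varepsilon$, such that the following hold with $P=(2\beta/\sigma)^C$.*

- ***Convergence.*** *For all sufficiently large $L$, the loss tends to zero exponentially fast and $(A,v)\to(B,1)$. As $L\to\infty$, the curve $y_L(Lt)$ converges to a curve $y(t)>0$ satisfying*
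$$\frac{dy}{dt}\ \ge\ \frac{\Gamma^\star}{P}\;y^2(1-y). \tag{2}$$
- ***Plateau and emergence.*** *If $\Gamma^\star\ge300$, then for all sufficiently large $L$,*
$$\frac LP\le T(0.01)\le PL,\qquad \frac{e^{-C\beta}}{P}\cdot\frac L{\Gamma^\star}\ \le\ T(0.99)-T(0.01)\ \le\ P\cdot\frac L{\Gamma^\star}.$$
- ***Exact time.*** *Let the initialization be orthogonal, and fix $\sigma$, $\varepsilon$ and $\eta\in(0,1)$. As $\Gamma^\star\to\infty$,*
$$\lim_{L\to\infty}\frac{T(\eta)}L=\frac{1+o(1)}{2\sigma^7\|\lambda\|^2}.$$

The factor $P$ is polylogarithmic in $\Gamma^\star$ and has no other dependence on $n$, $d$ or $N$. For fixed $\sigma$ and $\varepsilon$, the theorem therefore gives
$$\frac{\text{duration of the drop}}{\text{duration of the plateau}}=\big(\text{fraction of the context retrieved}\big)^{1+o(1)}.$$
For example, the in-context $n$-gram on $\{\pm1\}^d$ with $B=bI$ has $\Gamma^\star=(1+\tanh^2b)^{(n-1)d}$. Its transition is exponentially sharp in $nd$.

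**The driver of the transition.** The gradient is proportional to the overlap between the attention of the model and that of the target. Learning any part of the similarity increases this overlap, which accelerates every other part. This produces the factor $y^2$ in (2), where escape from a saddle would give a factor $y$. The equation $\dot y=y^2(1-y)$ is a classical model of ignition (Reiss, 1980).

**Remark 4.2 (no saddle is needed).** In the Gaussian case, the proof of the first two parts uses the factorization of $A$ only through bounds on its Jacobian. These parts therefore also hold when $A$ is trained directly from $A=0$ and $v=1$, which is not a critical point.

**Proof idea.** The Gaussian loss is not convex, but its negative gradient points toward $B$ up to one term involving the gain. We bound the gain by the decrease of the loss. Conservation laws keep the factorization well conditioned.

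### 4.2 The Exact Learning Curve from Small Initialization

We now resolve the individual modes. Set $\Lambda_\sigma=\pi/(4\sigma^2)$. We also treat the *frozen variant*, in which $V_Q=V_K=I$ are not trained; for it, set $\Lambda_\sigma=\log(1/\sigma)$. With the conventions $1/\lambda_0=0$, $\tau_0=0$ and $\tau_{R+1}=\infty$, define
$$\tau_j=\sum_{i=1}^j\frac1{\Gamma_{i-1}}\Big(\frac1{\lambda_i}-\frac1{\lambda_{i-1}}\Big),\qquad 1\le j\le R. \tag{3}$$

**Theorem 4.3 (the avalanche).** *Consider either case, with orthogonal initialization. Let $0\le j\le R$ and $\tau\in(\tau_j,\tau_{j+1})$. At time $t=L\Lambda_\sigma\tau$,*
$$\lim_{\sigma\to0}\lim_{L\to\infty}y_L(t)=\frac{\Gamma_j}{\Gamma^\star},\qquad \lim_{\sigma\to0}\lim_{L\to\infty}A(t)=B_j,$$
*where $B_j$ is the truncation of $B$ to its $j$ largest singular values.*

Gradient flow thus passes through the truncated PODs that Wang et al. use for approximation. For one mode, the frozen variant gives the time $L\log(1/\sigma)/\lambda_1$, which has the order of their plateau.

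Without the factors $1/\Gamma_{i-1}$, formula (3) would give the times $1/\lambda_j$ of independent modes. With them, **learning mode $j$ multiplies the speed of every remaining mode by $\gamma_j$**.

### 4.3 Scaling Law or Emergence

Take $b_j=b\,(j+j_0)^{-\alpha}$ with $b,\alpha>0$, where $j_0\ge0$ is large enough for Section 3.1 to apply. Keep the first $R$ modes, and let $Y_R(\tau)=\Gamma_j/\Gamma_R$ on $[\tau_j,\tau_{j+1})$ be the curve of Theorem 4.3.

**Corollary 4.4 (spectral threshold).** *As $R\to\infty$:*

- ***Scaling law.*** *If $\alpha>\frac12$, then $Y_R\to Y$, where $1-Y(\tau)=\Theta(\tau^{-(2\alpha-1)/\alpha})$ as $\tau\to\infty$.*
- ***Gradual rise.*** *If $\alpha=\frac12$ and $b^2<\frac12$, then $\tau_R\to\infty$ and $Y_R(u\tau_R)\to u^{2b^2/(1-2b^2)}$ for $0<u<1$.*
- ***Emergence.*** *If $\alpha<\frac12$, or if $\alpha=\frac12$ and $b^2>\frac12$, then $\tau_\infty=\lim\tau_R$ is finite and $Y_R(\tau)\to\mathbb I\{\tau\ge\tau_\infty\}$.*

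In the last case the time needed to learn mode $j$ alone tends to infinity with $j$. Trained together, all modes are learned by the finite time $\tau_\infty$, and the relative loss shows no progress before that time.

## 5 Conclusion

The softmax makes the modes of a generalized induction head share one clock, whose speed is the attention overlap acquired so far. This determines both the width of the transition and whether a broad spectrum appears as a scaling law or as a jump.

Three restrictions remain. We do not train the attention patterns or the hidden feed-forward weights of the first layer. The features are Gaussian or binary. The required context length depends on the instance and is not quantified, so retrieval of a bounded number of positions is not covered.

# Appendix

## A Related Works

**Training dynamics of induction heads.** Bietti et al. (2023), Reddy (2024) and Edelman et al. (2024) study the transition on synthetic tasks. Nichani et al. (2024) and Chen et al. (2024b) prove convergence on Markov data under staged training. They also learn the attention of the first layer, which we do not. Varre et al. (2025) show that sub-$n$-grams are nearly stationary. Muşat et al. (2025) determine the order of the emergence time in a model with three trainable scalars. Gonon et al. (2026) prove a conditional max-margin theorem for a Gaussian matching task.

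**Incremental learning and scaling laws.** Stepwise learning from small initialization is known for linear networks (Saxe et al., 2014; Pesme and Flammarion, 2023), diagonal attention (Boix-Adserà et al., 2023) and linear attention (Zhang et al., 2025). Our proof of Theorem 4.3 borrows from this literature the device of integrating the gradient of a dormant mode. Michaud et al. (2023) and Ren et al. (2025) obtain power laws by adding up many steps. Corollary 4.4 identifies where that picture fails for softmax attention. Lemma C.1 adapts the conservation laws of Du et al. (2018) and their use by Min et al. (2023).

**Long-context limits.** Boursier and Boyer (2025) show that softmax attention on Gaussian tokens becomes linear as $L\to\infty$, and transfer this limit to gradient flow. For our targets that leading term vanishes, and learning is governed by the nonlinear term of order $1/L$. An exponential term of this order appears as the variance in analyses of in-context regression (Chen et al., 2024a; He et al., 2025).

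**Comparison with Zucchet et al. (2025).** They propose that sparse attention causes sharp transitions through positive feedback. Their theory concerns a head with content-independent scores, reduces to two scalars in its basic version, and estimates the plateau by linearization. Lavie et al. (2026) find a related first-order transition in a Bayesian model of a copy head. We prove a quantitative form of the proposal for content-based retrieval with full weight matrices. To our knowledge, the two-sided law for the width, formula (3) and the spectral threshold are new.

## B Proofs in Section 3

*Proof of Proposition 3.1.* Constants here may depend on $n,d,N$ and the token law, but not on $L$ or $a$. The query $q$ is independent of $(x_s,k_s)_{s\in I_L}$, so we first fix $a=A^\top q$. Put $L'=|I_L|\ge2$ and
$$Z(a)=\frac1{L'}\sum_se_a(k_s),\qquad M(a)=\frac1{\sqrt{L'}}\sum_se_a(k_s)x_s,\qquad Q(a)=\frac{M(a)}{Z(a)}=\sqrt{L'}f_A .$$
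Let $\partial^i$ denote any partial derivative of order $i$ in $a$. We claim that, for every $\eta>0$ and $i\le3$,
$$\mathbb E\|\partial^iQ(a)\|^2\le C_\eta\,e^{(1+\eta)\|a\|^2}. \tag{4}$$

In both cases, for $p\ge1$ and $r\ge0$,
$$|\partial^ie_a(k)|\le C(1+\|a\|+\|k\|)^ie_a(k),\qquad \mathbb E\big[e_a(k)^p(1+\|k\|)^r\big]\le C_{p,r}(1+\|a\|)^re^{p(p-1)\|a\|^2/2}.$$
The second bound follows by completing the square in the Gaussian case, and from $e_a\le2^N$ in the binary case.

**Step I: small denominator.** Split $I_L$ into residue classes modulo $n$. Within each class the $k_s$ are independent, so Lemma D.1 gives
$$\mathbb P(Z<\tfrac12)\le n\exp\big(-L'e^{-\|a\|^2}/C\big).$$
The quantity $\partial^iQ/\sqrt{L'}$ is a joint cumulant of $x_s$ and $i$ coordinates of $k_s$ under the attention weights. Its norm is therefore at most $C\max_s(1+\|x_s\|+\|k_s\|)^4$. By Cauchy–Schwarz,
$$\mathbb E\big[\|\partial^iQ\|^2;Z<\tfrac12\big]\le CL'\log^4(L')\exp\big(-L'e^{-\|a\|^2}/C\big).$$
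This tends to zero for fixed $a$. It is also at most $C_\eta e^{(1+\eta)\|a\|^2}$, because $u^{1+\eta}e^{-u/C}$ is bounded for $u\ge0$.

**Step II: large denominator.** The derivative $\partial^iQ$ is a fixed linear combination of terms
$$Z^{-1}\,\partial^{i_0}M\,\prod_l(\partial^{i_l}Z/Z).$$
Since $k_s$ depends only on tokens before $x_s$, the summands of $\partial^{i_0}M$ are martingale differences. Lemma D.2 gives
$$\|\partial^{i_0}M\|_{L^p}\le C_p(1+\|a\|)^3e^{(p-1)\|a\|^2/2},\qquad p\ge2.$$
Each ratio $|\partial^{i_l}Z/Z|$ is bounded by the attention average of $C(1+\|a\|+\|k_s\|)^3$. By Jensen's inequality, for $r\ge1$ its $r$-th moment on $\{Z\ge\frac12\}$ is at most
$$C_r\,\mathbb E\big[e_a(k)(1+\|a\|+\|k\|)^{3r}\big]\le C_r'(1+\|a\|)^{3r}.$$
Hölder's inequality with $p=2+\eta/2$ now proves (4).

**Step III: the limit.** For fixed $a$, we have $Z\to1$ in probability, and $M$ is bounded in $L^4$. Together with Step I, this gives $Q-M\to0$ in $L^2$. Orthogonality of martingale differences gives
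$$\mathbb E\langle M(a),M(a')\rangle=\varsigma^2\,\mathbb E[e_a(k)e_{a'}(k)].$$
On a compact subset of $\Omega$, the expectation $\mathbb E[(1+\|q\|)^6e^{(1+\eta)\|A^\top q\|^2}]$ is bounded for small $\eta$. By (4) and dominated convergence, $L\mathcal L\to\ell$ pointwise. Also by (4), the derivatives of $L\mathcal L$ up to order three are locally bounded, uniformly in $L$. Arzelà–Ascoli gives convergence in $C^2$.

Finally, $\mathbb E[e_ae_{a'}]$ equals $e^{a^\top a'}$ in the Gaussian case and $\prod_j(1+\tanh a_j\tanh a_j')$ in the binary case. Averaging over $q$ gives the formulas for $K$. ∎

## C Proofs in Section 4

### C.1 The Limit Flow

The *limit flow* is the gradient flow of $\ell(A(\theta),v)$ from the same initialization. Dots denote derivatives along it. The original flow, observed at time $Lt$, is the gradient flow of $L\mathcal L$. By Proposition 3.1 and Grönwall's inequality, it converges to the limit flow on every bounded interval on which the latter stays in a compact subset of its domain.

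Put $\Gamma=\Gamma^\star-2\ell$ and $y=\Gamma/\Gamma^\star$. Define
$$c=vK(A,B),\qquad w=\frac{vK(A,A)}{K(A,B)},\qquad \mathcal D=\log\frac{K(A,A)\,\Gamma^\star}{K(A,B)^2}\ge0 .$$
Here $c$ is the overlap with the target, and $w$ is the ratio of the gain to its best value for the current $A$. Directly from the definitions,
$$\Gamma=c(2-w),\qquad c=w\Gamma^\star e^{-\mathcal D},\qquad y=e^{-\mathcal D}\big(1-(1-w)^2\big). \tag{5}$$
Next, let
$$G_0=\nabla_A\log K(A,B),\qquad G_1=-\tfrac12\nabla_A\mathcal D,\qquad G=(1-w)G_0+wG_1 .$$
Let $J$ be the Jacobian of $(V_Q,V_K,W_Q,W_K)\mapsto A$. Then
$$-\nabla_A\ell=cG,\qquad \dot v=\frac{c(1-w)}v,\qquad \dot\Gamma=2c^2\Big(\|J^\top G\|^2+\frac{(1-w)^2}{v^2}\Big). \tag{6}$$
Since $\Gamma$ is nondecreasing, $\Gamma(0)>0$ implies that at all times
$$v>0,\qquad 0<w<2,\qquad \Gamma/2\le c\le2\Gamma^\star,\qquad e^{-\mathcal D}\ge y. \tag{7}$$
For orthogonal initialization, $A(0)=0$ and $\Gamma(0)=2\sigma-\sigma^2\ge\sigma$.

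We will also use $\Phi(v)=\int_1^vu\log u\,du\ge0$. It satisfies $\Phi\le\frac14$ on $(0,1]$ and $\Phi(v)\ge v^2/4$ for $v\ge e$. By (6), $\dot\Phi=c(1-w)\log v$.

**Lemma C.1 (conditioning).** *Along the gradient flow of any $C^2$ function of $(A,v)$ from an admissible initialization,*
$$\|J^\top H\|^2\ge\mu\|H\|_F^2\quad\text{for all }H,\qquad \mu=(\sigma/2)^6 .$$
*Each of the four matrices has squared norm at most $5(1+\|A\|)/\sigma^2$. Hence $\|J\|^2\le500(1+\|A\|)^3/\sigma^6$.*

*Proof.* If $F$ is the negative gradient in $A$, then
$$\dot W_Q=W_KV_KF^\top V_Q^\top,\quad \dot W_K=W_QV_QFV_K^\top,\quad \dot V_Q=W_Q^\top W_KV_KF^\top,\quad \dot V_K=W_K^\top W_QV_QF. \tag{8}$$
So $\Xi=W_QW_Q^\top-W_KW_K^\top$ is conserved. The matrices $V_QV_Q^\top-W_Q^\top W_Q$ and $V_KV_K^\top-W_K^\top W_K$ are also conserved, and they lie between $0$ and $4\sigma^2I$.

Let $U$ be the initial value of $[W_Q\ W_K]$. The nonzero eigenvalues of $\Xi$ are those of $(U^\top U)^{1/2}\mathrm{diag}(I,-I)(U^\top U)^{1/2}$. There are $N$ of each sign, with moduli in $[\sigma^2/4,\sigma^2]$.

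Since $W_QW_Q^\top\succeq\Xi$ and $W_KW_K^\top\succeq-\Xi$, all singular values of $W_Q$ and $W_K$ are at least $\sigma/2$. The same then holds for $V_Q$ and $V_K$. The component $W_QV_QHV_K^\top$ of $J^\top H$ gives the lower bound.

For the upper bound, note that $\|W_Q^\top W_K\|\le4\|A\|/\sigma^2$ and
$$(W_Q^\top W_Q)^2=W_Q^\top\Xi W_Q+(W_Q^\top W_K)(W_Q^\top W_K)^\top .$$
Thus $\|W_Q\|^2\le\sigma^2+4\|A\|/\sigma^2$ and $\|V_Q\|^2\le4\sigma^2+\|W_Q\|^2$. The key side is symmetric. ∎

### C.2 The Gaussian Landscape

Write $S_{A,A'}=I-AA'^\top-A'A^\top$ and $\Delta=A-B$. On $\Omega$ we have $\varepsilon I\preceq S_{A,B}\preceq2I$ and
$$G_0=S_{A,B}^{-1}B,\qquad G=S_{A,B}^{-1}B-wS_{A,A}^{-1}A. \tag{9}$$
Also $\|B\|_F\le\beta$, since $\log\gamma_j\ge b_j^2$.

**Lemma C.2.** *For all $A\in\Omega$ and $v>0$:*

*(a) $\langle G,B-A\rangle\ge\frac12\|\Delta\|_F^2+(1-w)\log v$.*

*(b) $\|G_1\|_F\ge\frac12\|\Delta\|_F$, $\ \mathcal D\ge\frac12\|\Delta\|_F^2$, and $1-e^{-\mathcal D}\le C\|\Delta\|_F^2$ with $C=C(\varepsilon)$.*

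*(c) $S_{A,A}\succeq\frac\varepsilon4e^{-2\mathcal D}I$.*

*Proof.* (a) Let $a=A^\top q$, $b=B^\top q$ and $z=\log v+a^\top(a-b)$. Let $\mathbb E^*$ be expectation under the law of $q$ reweighted by $e^{a^\top b}/K(A,B)$. This law is $\mathcal N(0,S_{A,B}^{-1})$. We have $\mathbb E^*e^z=w$ and $G=\mathbb E^*[q(b-e^za)^\top]$. Therefore
$$\langle G,B-A\rangle=\mathbb E^*\big[(b-e^za)^\top(b-a)\big]=\mathbb E^*\|a-b\|^2+\mathbb E^*\big[z(e^z-1)\big]+(1-w)\log v .$$
The first term is at least $\frac12\|\Delta\|_F^2$, and the second is nonnegative.

(b) Apply (a) with the value of $v$ for which $w=1$. This gives $\langle\nabla\mathcal D,\Delta\rangle\ge\|\Delta\|_F^2$. Cauchy–Schwarz yields the first claim, and integration along the segment from $B$ to $A$ yields the second.

The third claim is trivial if $\|\Delta\|_F\ge\varepsilon/4$. Otherwise, both $S_{A,A}$ and $S_{A,B}$ are at least $\frac\varepsilon2I$ along that segment. For either matrix, differentiation along the segment gives
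$$(\log\det S)''=\mathrm{tr}(S^{-1}S'')-\mathrm{tr}(S^{-1}S'S^{-1}S'),$$
where $\|S'\|_F\le4\|\Delta\|_F$ and $S''\in\{0,-4\Delta\Delta^\top\}$. So $|\mathcal D''|\le C\|\Delta\|_F^2$. Since $\mathcal D$ and its gradient vanish at $B$, we get $\mathcal D\le C\|\Delta\|_F^2$.

(c) Let $\rho_i$ be the eigenvalues of $S_{B,B}^{-1}S_{A,A}$. Since $S_{A,B}=\frac12(S_{A,A}+S_{B,B})+\Delta\Delta^\top$,
$$e^{\mathcal D}=\frac{\det S_{A,B}}{\sqrt{\det S_{A,A}\det S_{B,B}}}\ge\prod_i\frac{1+\rho_i}{2\sqrt{\rho_i}} .$$
Every factor is at least one, so $\rho_i\ge e^{-2\mathcal D}/4$. Finally, $S_{B,B}\succeq\varepsilon I$. ∎

### C.3 Dynamics from Orthogonal Initialization

In the Gaussian case, $K$ is unchanged when both arguments are multiplied by the same orthogonal matrices on the left and right. So we may take $B$ diagonal in both cases.

The map $(W_Q,V_Q)\mapsto(W_QO,O^\top V_Q)$, with $O$ orthogonal, is an isometry that preserves $A$. The same holds on the key side. So we may also take $V_Q(0)=V_K(0)=\sigma I$.

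**Lemma C.3 (reduction to modes).** *Along the limit flow, $A=\mathrm{diag}(a_j)$ and $\dot a_j=m(a_j)F_j$, where $F_j=-\partial\ell/\partial A_{jj}$. The function $m$ is continuous and positive. For $a\ge0$ and fixed $\delta>0$,*
$$2\min(a,1)^{3/2}\le m(a)\le4(1+a)^{3/2},\qquad \int_0^\delta\frac{da}{m(a)}\sim\Lambda_\sigma\quad(\sigma\to0).$$
*When all blocks are trained, $m\ge m(0)=2\sigma^6$.*

*Proof.* The loss is invariant under conjugation of $A$ by diagonal sign matrices. So its gradient at a diagonal $A$ is diagonal.

Let $\sigma o_j$ and $\sigma o'_j$ be the initial columns of $W_Q$ and $W_K$. Substitution shows that (8) is solved by $V_Q=V_K=\mathrm{diag}(\sigma\sqrt{\cosh\vartheta_j})$ and by the columns
$$\sigma\big(\cosh\tfrac{\vartheta_j}2\,o_j+\sinh\tfrac{\vartheta_j}2\,o_j'\big),\qquad \sigma\big(\sinh\tfrac{\vartheta_j}2\,o_j+\cosh\tfrac{\vartheta_j}2\,o_j'\big),$$
where $\dot\vartheta_j=2\sigma^2\cosh\vartheta_j\,F_j$ and $\vartheta_j(0)=0$. Hence
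$$a=\sigma^4\sinh\vartheta\cosh\vartheta,\qquad m=2\sigma^6\cosh\vartheta\cosh2\vartheta,\qquad \frac{da}m=\frac{d\vartheta}{2\sigma^2\cosh\vartheta}.$$
The claims follow from $a\le\sigma^4\cosh^2\vartheta\le a+\sigma^4$ for $\vartheta\ge0$, and from $\int_0^\infty d\vartheta/\cosh\vartheta=\pi/2$.

In the frozen variant the same columns work, with $\dot\vartheta_j=2F_j$. Then $a=\sigma^2\sinh\vartheta$ and $m=2\sqrt{a^2+\sigma^4}$, and the claims are immediate. ∎

Define
$$p_j(a)=\partial_a\log\kappa(a,b_j),\qquad r(a)=\tfrac12\tfrac{d}{da}\log\kappa(a,a),\qquad u_j(a)=\log\frac{\kappa(a,a)}{\kappa(a,b_j)} .$$
The diagonal entries of $G_0$ and $G_1$ are $p_j$ and $p_j-r$, evaluated at $a_j$. Thus
$$F_j=c\,(p_j-wr),\qquad \log w=\log v+\sum_ju_j(a_j).$$
With $\zeta=\tanh a$, the explicit values are:

| | $p_j$ | $r$ | $p_j-r$ |
|---|---|---|---|
| Gaussian | $\dfrac{b_j}{1-2ab_j}$ | $\dfrac a{1-2a^2}$ | $\dfrac{b_j-a}{(1-2ab_j)(1-2a^2)}$ |
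| Binary | $\dfrac{(1-\zeta^2)\lambda_j}{1+\zeta\lambda_j}$ | $\dfrac{(1-\zeta^2)\zeta}{1+\zeta^2}$ | $\dfrac{(1-\zeta^2)(\lambda_j-\zeta)}{(1+\zeta\lambda_j)(1+\zeta^2)}$ |

At $a_j=0$ we have $F_j=c\lambda_j$. So $a_j\ge0$ at all times, and modes absent from $B$ stay at zero. We discard those modes.

The function $h_j=u_j/r$ extends continuously to zero with $h_j(0)=-\lambda_j$. It has the sign of $a-b_j$, which is opposite to the sign of $p_j-r$. For a continuous $\chi:[0,\infty)\to[0,1]$, define the Lyapunov function
$$\mathcal V_\chi=\Phi(v)+\sum_j\int_{b_j}^{a_j}\frac{\chi(a)h_j(a)}{m(a)}\,da .$$
All its terms are nonnegative. Using $p_j-wr=(p_j-r)+(1-w)r$ and the formula for $\log w$, we obtain
$$\frac{\dot{\mathcal V}_\chi}c=(1-w)\log w-\sum_j\chi\,|h_j|\,|p_j-r|-(1-w)\sum_j(1-\chi)\,u_j , \tag{10}$$
where the $j$-th summands are evaluated at $a_j$.

In the binary case the table gives, with $C=C(\varepsilon)$,
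$$|h_j|\le C\lambda_j\ \text{ on }[0,b_j],\qquad h_j(a)\ge e^{2a}/C\ \text{ for }a\ge1+1/\varepsilon. \tag{11}$$
Indeed, in the first range $|u_j|\le\zeta\lambda_j$ and $r\ge\zeta/C$. In the second, $u_j\ge1/C$ and $r\le4e^{-2a}$.

Still in the binary case, put $\zeta_j=\tanh a_j$. Then
$$e^{-\mathcal D}=\prod_j\Big(1-\frac{(\zeta_j-\lambda_j)^2}{(1+\zeta_j^2)(1+\lambda_j^2)}\Big),\quad\text{so}\quad \mathcal D\ge\tfrac14\|\zeta-\lambda\|^2,\quad 1-e^{-\mathcal D}\le\|\zeta-\lambda\|^2. \tag{12}$$

### C.4 Proof of Theorem 4.1

Constants $C$ depend only on $\varepsilon$, and the exponent in $P$ may increase from line to line. In the binary case, $A$ is diagonal and nonnegative in Steps I–V.

**Step I: near the origin.** Let $\mathcal B=\{\|A\|_F\le1/(5\beta)\}$. On $\mathcal B$ we have $\|G_0\|_F\le1.5\beta$, by (9) in the Gaussian case and by (1) and the table in the binary case. Since $K(0,B)=1$, it follows that $|\log K(A,B)|\le0.3$ on $\mathcal B$. Also $1\le K(A,A)\le1.05$ there.

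Hence $\Gamma(0)\ge\sigma(2e^{-0.3}-1.05)\ge\sigma/3$, so (7) holds. While $A\in\mathcal B$, identity (5) gives
$$\Gamma\le\frac{K(A,B)^2}{K(A,A)}\le2,\qquad c\le4,\qquad \|G\|_F\le C\beta .$$
By Lemma C.1, $\|\dot A\|_F\le P$ on $\mathcal B$. The flow starts at distance at least $1/(10\beta)$ from the boundary of $\mathcal B$. Therefore
$$\Gamma(t)\le2\quad\text{for }t\le1/P. \tag{13}$$

**Step II: a priori bounds.** We show that along the whole limit flow,
$$v\le P,\qquad \|A\|\le P,\qquad \|G_0\|_F\le C\beta,\qquad 1-e^{-\mathcal D}\le P\|G_1\|_F^2. \tag{14}$$

*Gaussian case.* By (7) and Lemma C.2(c), $A$ stays in a compact subset of $\Omega$. The last two bounds follow from (9) and Lemma C.2(b).

For the gain, Lemma C.2(a) and $\langle G,B-A\rangle\le\frac12\|G\|_F^2+\frac12\|\Delta\|_F^2$ give $(1-w)\log v\le\frac12\|G\|_F^2$. By (6), (7) and Lemma C.1, we also have $\dot\Gamma\ge\mu\Gamma c\|G\|_F^2$. So
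$$\dot\Phi\le\frac c2\|G\|_F^2\le\frac{\dot\Gamma}{2\mu\Gamma},\qquad\text{and hence}\qquad \Phi(v)\le\frac14+\frac{\log(3\Gamma^\star/\sigma)}{2\mu}\le P .$$

*Binary case.* Take $\chi\equiv1$ in (10), so that $\mathcal V_1$ is nonincreasing. By (11), (1), $b_j\le C\lambda_j$ and $m\ge2\sigma^6$, we have $\mathcal V_1(0)\le P$. This bounds $v$. By (11) and the upper bound on $m$, it also gives $e^{a_j}\le P$.

Thus $1-\zeta_j^2\ge e^{-2a_j}\ge1/P$, and the table gives $\|G_1\|_F\ge\|\zeta-\lambda\|/P$. The last bound in (14) now follows from (12). The third follows from $0\le p_j\le\lambda_j$.

In both cases Lemma C.1 bounds the parameters, so the limit flow exists for all time.

**Step III: the differential inequality.** If $w\ge\frac12$, the definition of $G$ gives $\|G_1\|_F\le2\|G\|_F+2|1-w|\,\|G_0\|_F$. Then (5) and (14) imply
$$1-y\le1-e^{-\mathcal D}+(1-w)^2\le P\big(\|G\|_F^2+(1-w)^2\big).$$
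If $w<\frac12$, the same final bound holds because $1-y\le1\le4(1-w)^2$.

Insert this bound into (6), and use $c\ge\Gamma/2$, $v\le P$ and Lemma C.1. We obtain $\dot\Gamma\ge\Gamma^2(1-y)/P$, which is (2). Integrating, the time needed to pass from $y_1$ to $y_2$ is at most
$$\frac P{\Gamma^\star}\Big(\frac2{y_1}+\log\frac1{1-y_2}\Big). \tag{15}$$
Since $y(0)\ge\sigma/(3\Gamma^\star)$, the level $0.01$ is reached by time $P$. The passage from $0.01$ to $0.99$ takes at most $P/\Gamma^\star$. If $\Gamma^\star\ge300$, then (13) shows that $0.01$ is not reached before time $1/P$.

Moreover $y\to1$, so $\mathcal D\to0$ and $w\to1$ by (5). Lemma C.2(b) or (12) then gives $(A,v)\to(B,1)$.

**Step IV: the drop is not faster.** Suppose $y\ge\frac12$, so that $\mathcal D\le\log2$.

In the Gaussian case, Lemma C.2 gives $\|\Delta\|_F\le2$ and $\|S_{A,A}^{-1}\|\le C$. In the binary case, (12) gives $\|\zeta-\lambda\|\le2$. By (9) or the table, $\|G\|_F\le C\beta$.

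In both cases, also $\log(K(A,B)/\Gamma^\star)\le C\beta$. In the Gaussian case, integrate $G_0$ along the segment from $B$ to $A$. In the binary case, this logarithm is at most $\sum_j\lambda_j|\zeta_j-\lambda_j|$.

Since $c\le2\Gamma^\star$ and $c/v=K(A,B)$, formula (6) yields $\dot y\le Pe^{C\beta}\Gamma^\star$. So the passage from $\frac12$ to $0.99$ takes at least $e^{-C\beta}/(P\Gamma^\star)$.

**Step V: the exact time.** Let the initialization be orthogonal, fix $\sigma$, and let $\beta\to\infty$. By (1), $\|\lambda\|=\Theta(\beta)$. Let $t_0$ be the first time at which $\|a\|=\beta^{-1/2}$.

Before $t_0$, we have $m(a_j)=2\sigma^6(1+o(1))$ uniformly in $j$. The diagonals of $G_0$ and $G$ are both within $O(\beta^{-1/2})$ of $\lambda$ in Euclidean norm. So $z=\log K(A,B)$ satisfies
$$\dot z=(1+o(1))\,2\sigma^6\|\lambda\|^2\,ve^z,\qquad \Big\|\frac{da}{dz}\Big\|=O(\beta^{-1}),\qquad \Big|\frac{d(v^2)}{dz}\Big|=O(\beta^{-2}).$$
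The second estimate and $z\le C\beta\|a\|$ give $z(t_0)=\Theta(\sqrt\beta)$. The third then gives $v=\sigma(1+o(1))$ on $[0,t_0]$. Integrating $e^{-z}\dot z$, we find
$$t_0=\frac{1+o(1)}{2\sigma^7\|\lambda\|^2}.$$
At time $t_0$ we have $\Gamma=2ve^z-v^2K(A,A)=e^{\Theta(\sqrt\beta)}$. So $y(t_0)\to0$, and by (15) the remaining time to reach $\eta$ is $o(\beta^{-2})$.

**Step VI: finite context length.** By Section C.1, $y_L(Lt)\to y(t)$ locally uniformly. By (2), $y$ is strictly increasing while below one. So $T(\eta)/L$ converges to the hitting time of the limit flow. All the time bounds follow after enlarging $P$.

It remains to prove convergence at fixed $L$. The Hessian of $\ell$ at $(B,1)$ in the direction $(H,\delta)$ is
$$\mathbb E\Big[e_{B^\top q}(k)^2\big(\delta+q^\top H(k-\bar k(q))\big)^2\Big],\qquad \bar k(q)=\mathbb E_k[e_{B^\top q}(k)\,k].$$
It vanishes only if $H=0$ and $\delta=0$.

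By Proposition 3.1, there is therefore a closed ball $\mathcal U$ around $(B,1)$ on which $L\mathcal L$ is strongly convex, uniformly for large $L$. Its minimum is zero, attained at $(B,1)$. So it is at least some fixed $\ell_0>0$ on $\partial\mathcal U$.

Choose a time at which the limit flow is in the interior of $\mathcal U$ and $\ell<\ell_0/2$. For large $L$, the rescaled original flow is then in $\mathcal U$ with $L\mathcal L<\ell_0$, so it never leaves. There, strong convexity and Lemma C.1 give $d\mathcal L/dt\le-\mathcal L/(C'L)$ for a constant $C'$ depending on the instance. Hence the loss decays exponentially and $(A,v)\to(B,1)$. ∎

### C.5 Proof of Theorem 4.3

By Section C.1 it suffices to study the limit flow. Constants may now depend on $B$, but not on $\sigma$.

**Step I: the gain is learned first.** By (7), $F_j\le2\Gamma^\star p_j\le C$. So $\int_0^{a_j(t)}da/m\le Ct$. Since $\Lambda_\sigma\to\infty$, Lemma C.3 implies that $a_j\to0$ uniformly on $[0,2]$ as $\sigma\to0$.

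From $\dot v=K(A,B)-vK(A,A)$ we then get $v(t)\to1-e^{-t}$ on $[0,2]$. Hence, for small $\sigma$ and all $t\ge2$, we have $\Gamma\ge\frac12$ and $c\ge\frac14$.

**Step II: the transitions take bounded time.** Near zero, $|u_j(a)|\le C_0a$. Choose $0<\delta<b_R$ with $\delta^2\le\lambda_R^2/(8RC_0^2)$, small enough that on $[0,\delta]$ this bound holds and
$$p_j-2r\ge\lambda_j/2,\qquad |h_j|\ge\lambda_j/2\qquad\text{for all }j.$$
Take $\chi(a)=\min(1,a/\delta)$ in (10).

For $0<w<2$ we have $(1-w)\log w\le-\frac12(1-w)^2$. The last term of (10) is at most
$$\tfrac14(1-w)^2+RC_0^2\sum_{j:\,a_j<\delta}a_j^2 .$$
When $a_j<\delta$, we have $\chi|h_j||p_j-r|\ge a_j\lambda_j^2/(4\delta)\ge2RC_0^2a_j^2$. Consequently,
$$\dot{\mathcal V}_\chi\le-c\Big[\tfrac14(1-w)^2+\tfrac12\sum_j\chi\,|h_j|\,|p_j-r|\Big]. \tag{16}$$
Since $\chi/m\le Ca^{-1/2}$ near zero, $\mathcal V_\chi(0)\le C$.

The $a_j$ stay in a compact subset of their domain that does not depend on $\sigma$. In the binary case this follows from $\mathcal V_\chi\le C$ and (11). In the Gaussian case it follows from Step I and Lemma C.2(c).

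The $j$-th summand in (16) is continuous and vanishes only at $0$ and $b_j$. So for every $\eta>0$, outside a set of times of measure at most $C_\eta$,
$$|w-1|\le\eta\qquad\text{and}\qquad \mathrm{dist}(a_j,\{0,b_j\})\le\eta\ \text{ for all }j. \tag{17}$$

**Step III: the transition times.** Whenever $a_j\le\delta$, we have $F_j\ge c\lambda_j/2>0$, and this is at least $\lambda_j/8$ for $t\ge2$. So $a_j$ increases until it crosses $\delta$ at a time $t_j$, and it never returns. By Lemma C.3,
$$\int_0^{t_j}F_j\,dt=\int_0^\delta\frac{da}{m(a)}=(1+o(1))\Lambda_\sigma. \tag{18}$$
In particular $t_j/\Lambda_\sigma$ is bounded. Take any sequence $\sigma\to0$ along which $t_j/\Lambda_\sigma\to\hat\tau_j$ for all $j$.

In the time $\tau=t/\Lambda_\sigma$, statement (17) shows that $w\to1$ and $a_j\to b_j\,\mathbb I\{\tau>\hat\tau_j\}$ in measure. Since $\kappa(0,\cdot)=1$, the quantities $K(A,A)$, $K(A,B)$, $c$ and $\Gamma$ all converge in measure to
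$$\hat\Gamma(\tau)=\prod_{i:\ \hat\tau_i<\tau}\gamma_i .$$
So $F_j\to\lambda_j\hat\Gamma$ in measure on $\tau<\hat\tau_j$. Bounded convergence in (18) gives
$$\int_0^{\hat\tau_j}\hat\Gamma(\tau)\,d\tau=\frac1{\lambda_j}.$$
It follows that $\hat\tau_1\le\dots\le\hat\tau_R$. Subtracting consecutive identities gives $\hat\tau_j=\tau_j$, as defined in (3). The limit is therefore the same along every such sequence.

**Step IV: pointwise convergence.** Fix $\tau\in(\tau_j,\tau_{j+1})$. The function $\Gamma$ is monotone in time, and so is $a_i$ before $t_i$. Convergence in measure therefore implies that, at this $\tau$, we have $\Gamma\to\Gamma_j$ and $a_i\to0$ for $i>j$. By (5),
$$\Gamma\le\prod_i\frac{\kappa(a_i,b_i)^2}{\kappa(a_i,a_i)} .$$
The factors with $i>j$ tend to one. The $i$-th factor has logarithmic derivative $2(p_i-r)$, so it attains its maximum $\gamma_i$ only at $b_i$. Hence $a_i\to b_i$ for $i\le j$. ∎

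### C.6 Proof of Corollary 4.4

Neither $\Gamma_j$ nor $\tau_j$ depends on $R\ge j$. In both cases,
$$\log\gamma_j=b_j^2+O(b_j^4),\qquad \frac1{\lambda_j}-\frac1{\lambda_{j-1}}\sim\frac\alpha b\,j^{\alpha-1}.$$

If $\alpha>\frac12$, then $\Gamma_j\to\Gamma_\infty<\infty$. We get $\tau_j\sim j^\alpha/(b\Gamma_\infty)$ and $1-\Gamma_j/\Gamma_\infty\sim b^2j^{1-2\alpha}/(2\alpha-1)$. Eliminating $j$ gives the scaling law.

If $\alpha=\frac12$, then $\Gamma_j\sim C_1j^{b^2}$, and the terms of (3) are asymptotic to $C_2j^{-1/2-b^2}$, with $C_1,C_2>0$. For $b^2<\frac12$, this gives $\tau_j\sim C_3j^{1/2-b^2}$. Eliminating $j/R$ between $\tau_j/\tau_R$ and $\Gamma_j/\Gamma_R$ gives the gradual rise. For $b^2>\frac12$, the series (3) converges.

If $\alpha<\frac12$, then $\log\Gamma_j=\Theta(j^{1-2\alpha})$, and the series again converges.

In both convergent cases $\Gamma_R\to\infty$. For $\tau<\tau_\infty$, only boundedly many modes have been learned, so $Y_R(\tau)\to0$. For $\tau\ge\tau_\infty$, we have $Y_R(\tau)=1$. ∎

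## D Useful Inequalities

**Lemma D.1.** *Let $Y_1,\dots,Y_m\ge0$ be i.i.d., with mean one and second moment at most $\nu$. Then $\mathbb P\big(\frac1m\sum_iY_i\le\frac12\big)\le e^{-m/(8\nu)}$.*

*Proof.* For $u\ge0$, the bound $e^{-x}\le1-x+x^2/2$ on $x\ge0$ gives $\mathbb Ee^{-uY_1}\le e^{-u+u^2\nu/2}$. Apply Markov's inequality with $u=1/(2\nu)$. ∎

**Lemma D.2 (Burkholder, 1973, combined with Minkowski's inequality).** *For real martingale differences $\xi_i$ and $p\ge2$,*
$$\Big\|\sum_i\xi_i\Big\|_{L^p}\le C_p\Big(\sum_i\|\xi_i\|_{L^p}^2\Big)^{1/2}.$$
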